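# Riccati Control of Stochastic Reaction Networks with Nonnegative Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Khammash expressed the finite-horizon linear-quadratic control of unimolecular stochastic reaction networks through a Riccati equation, but the resulting input can be negative. We keep the sign constraint and allow mass-action reactions of any order, provided that those of order at least two do not increase some positively weighted molecule count. The rate constants are affine in the input. The cost is polynomial in the concentrations and quadratic in the input.

One deterministic optimal trajectory and one switched Riccati equation define a projected affine feedback. If the coefficients are analytic in time, then for almost every initial concentration its cost in volume $N$ is within $O(N^{-2})$ of the optimum over all nonnegative inputs. For continuous coefficients, the gap is $O(N^{-1-\alpha})$ under quadratic growth and a switching margin of exponent $\alpha\in(0,1]$. Examples show that no projected affine feedback improves this exponent.

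For unimolecular linear-quadratic problems, a corrected feedback has a gap smaller than every power of $1/N$ under strict complementarity. Under positivity conditions on the weights and inputs, such problems also reduce exactly to finitely many Volterra equations.

## 1 Introduction

A stochastic reaction network is a Markov jump process that counts molecules, and it is controlled through its reaction rates. Briat and Khammash [1] applied Dynamic Programming directly to this process. Their main result [1, Theorem 6] concerns unimolecular networks with controlled births and a quadratic cost. It gives an affine feedback in terms of a nonstandard Riccati differential equation.

That result has two limitations. First, the minimization behind it runs over all real inputs, whereas rates must be nonnegative. The conclusion of [1] points this out and leaves the constrained problem open. Clipping the feedback does not settle the matter, since this can lose a fixed fraction of the cost however large the volume is (Remark 11). Second, the Riccati description does not cover bimolecular reactions or controlled degradation rates.

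Other work on reaction networks changes either the cost or the model. Horiguchi and Kobayashi [2] use an entropic cost, which enforces positivity and linearizes the Hamilton–Jacobi–Bellman (HJB) equation. Zhang, Hartmann and von Kleist [3] replace the network by its reaction rate equations. For inputs switched at fixed times, they obtain cost errors of order $N^{-1/2}$ in volume $N$. In mean field control, values converge at rate $N^{-1/2}$ on finite state spaces [4], and at rate $N^{-1}$ for diffusions in the region of strong regularity [5]. The deterministic linear-quadratic problem with nonnegative inputs is treated in [6].

The closest precedent for the order $N^{-2}$ is small-noise control. Fleming's expansions [7] and their successors [8, 9] show that the deterministic optimal feedback is optimal up to the fourth power of the noise amplitude. These fourth-order estimates use smoothness of the feedback near the nominal trajectory. Smoothness fails when an input reaches or leaves zero. In continuous time, such a junction generally cannot be removed by perturbing the initial state.

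We prove the order $N^{-2}$ in the presence of junctions, for the jump process itself, and for a precomputed feedback. The feedback is the neighboring-extremal law [10], with the vanishing inputs removed from the Riccati equation and with a projection onto the nonnegative orthant. Theorem 8, our main result, applies to all mass-action networks satisfying Assumption 1. Under a quadratic growth condition, it bounds the optimality gap by an explicit integral that measures the time spent near a switch. For analytic coefficients, it gives the gap $O(N^{-2})$ for almost every initial concentration. This last statement has no convexity, uniqueness or transversality hypothesis.

For the unimolecular problem of [1], we also give an exact finite reduction under positivity conditions (Theorem 4), and a gap beyond all orders under strict complementarity (Theorem 10). Theorem 12 shows that the exponents in Theorem 8(a) are sharp among projected affine feedbacks.

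**Notations.** We write $|u|_R^2=u^{\mathsf T}Ru$ and $x_\pm=\max(\pm x,0)$. Inequalities between vectors are entrywise. The norm of $L^2([0,T],\mathbb R^m)$ is $\|\cdot\|$, and $L^2_+$ is its nonnegative cone. For a random variable, $\|\cdot\|_n$ is the $L^n$ norm. Positive constants $c,C,C_n$ may change from line to line and do not depend on $N$.

**Outline.** Section 2 describes the model. Section 3 treats the exact constrained problem, and Section 4 the Riccati feedback. In both sections, general networks come before unimolecular ones.

## 2 Preliminaries

### 2.1 Stochastic reaction networks

There are $d$ species, $K$ reactions and $m$ inputs. Reaction $k$ has reactant vector $\nu_k\in\mathbb Z^d_{\ge0}$ and stoichiometric vector $\zeta_k\in\mathbb Z^d$, with $\zeta_k\ge-\nu_k$. Its order is $\sum_i\nu_{k,i}$. In volume $N\in\{1,2,\dots\}$, the concentration $Z=X/N$ lies in $E_N=N^{-1}\mathbb Z^d_{\ge0}$. It jumps by $\zeta_k/N$ at rate

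$$\lambda_k(t,z,u)=N\big(a_k(t)+b_k(t)^{\mathsf T}u\big)\chi_k^N(z),\qquad \chi_k^N(z)=\prod_{i=1}^d\prod_{l=0}^{\nu_{k,i}-1}\Big(z_i-\frac lN\Big).$$

An input is admissible if it is predictable, nonnegative and almost surely square integrable. It may be defined on any filtered space on which the reactions fire, one at a time, with these intensities. The cost from $Z(s)=z$ and the value function are

$$J_{s,z}(u)=\mathbb E\Big[\int_s^T\big(q(t,Z)+|u|_{R(t)}^2\big)dt+q_T(Z(T))\Big],\qquad V(s,z)=\inf_uJ_{s,z}(u).$$

**Assumption 1.**

1. The functions $a_k\ge0$, $b_k\ge0$ and $R\succ0$ are continuous on $[0,T]$.
2. The functions $q$ and $q_T$ are polynomials in $z$, nonnegative on $\mathbb R^d_{\ge0}$. The coefficients of $q$ are continuous in $t$.
3. There is $\mu\in\mathbb R^d_{>0}$ such that $\mu^{\mathsf T}\zeta_k\le0$ for every reaction of order at least two.

This assumption is in force throughout. It implies

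$$N^{-1}\sum_k\lambda_k\,(\mu^{\mathsf T}\zeta_k)_+\le C(1+|u|)(1+\mu^{\mathsf T}z).\tag{1}$$

Hence $(1+\mu^{\mathsf T}Z)\exp(-C\int(1+|u|))$ is a local supermartingale, and there is no explosion while $\int|u|$ is finite. Applying Gronwall's lemma to powers of the accumulated upward jumps of $\mu^{\mathsf T}Z$ gives

$$\big\|\sup_t|Z(t)|\big\|_n\le C_n\quad\text{for uniformly bounded inputs and initial states.}\tag{2}$$

Define $F$, $f$ and $G$ by

$$F(t,z,u)=\sum_k(a_k+b_k^{\mathsf T}u)z^{\nu_k}\zeta_k=f(t,z)+G(t,z)u.$$

Let $F^N$ be the same sum with $\chi_k^N(z)$ in place of $z^{\nu_k}$. For bounded $z$, we have $F^N-F=O((1+|u|)/N)$. Moreover $dZ=F^Ndt+dM$, where $M$ is a local martingale starting at zero.

Suppose that the initial state, $\int|u|^2$ and $|M|$ are bounded by constants up to a stopping time $\theta\le T$. By (1) and Gronwall's lemma, so is $Z$. The predictable quadratic variation and the jumps of $M$ are then $O(1/N)$, and the Burkholder–Rosenthal inequality yields

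$$\big\|\sup_{t\le\theta}|M(t)|\big\|_n\le C_nN^{-1/2}.\tag{3}$$

### 2.2 Minimization over nonnegative inputs

Let $h(g,u)=|u|_R^2+g^{\mathsf T}u$, with the dependence on $t$ suppressed. Let $H(g)$ be its minimum over $u\ge0$, and let $\pi(g)$ be the minimizer. Then $\pi(g)$ is the projection of $-R^{-1}g/2$ onto the orthant in the norm $|\cdot|_R$. Consequently $\pi$ is Lipschitz, $\nabla H=\pi$, and

$$h(g,u)-H(g)\ge|u-\pi(g)|_R^2\quad(u\ge0),\qquad h(g,\pi(g'))-H(g)\le C|g-g'|^2.\tag{4}$$

For $I\subset\{1,\dots,m\}$, let $R_I^\dagger$ be the inverse of the $I\times I$ block of $R$, padded with zeros. Let $\ell_{I,j}$ be row $j$ of $-R_I^\dagger$ if $j\in I$, and row $j$ of $\mathrm{Id}-RR_I^\dagger$ otherwise. The Karush–Kuhn–Tucker conditions say that

$$\pi(g)=-\tfrac12R_I^\dagger g\iff\ell_{I,j}\,g\ge0\ \text{ for all }j.\tag{5}$$

Both statements hold when $I$ is the support of $\pi(g)$. For fixed $I$, the rows $\ell_{I,j}$ are linearly independent, so

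$$\big|\pi(g)+\tfrac12R_I^\dagger g\big|\le C\max_j(\ell_{I,j}\,g)_-.\tag{6}$$

## 3 Optimal Control with Nonnegative Inputs

We first record the exact constrained solution, against which the Riccati feedback will be measured.

### 3.1 General stochastic reaction networks

For $W(t,z)$ Lipschitz in $t$, put $\Delta_kW=W(t,z+\zeta_k/N)-W(t,z)$ and

$$g^W=N\sum_k\chi_k^N\,\Delta_kW\,b_k,\qquad r^W=W_t+N\sum_ka_k\chi_k^N\,\Delta_kW+q+H(g^W).$$

Let $\tau\le T$ be a stopping time up to which $Z$ is bounded, with $\mathbb E\int_s^\tau|u|^2<\infty$. Dynkin's formula gives

$$\mathbb E\Big[\int_s^\tau(q+|u|_R^2)dt+W(\tau,Z(\tau))\Big]=W(s,z)+\mathbb E\int_s^\tau\big(r^W+h(g^W,u)-H(g^W)\big)dt.\tag{7}$$

The next statement is of a standard type [11]. We prove it because both the rates and the inputs are unbounded.

**Proposition 2.** *The value $V$ is the smallest nonnegative solution, $C^1$ in time, of $r^V=0$, $V(T,\cdot)=q_T$. The feedback $u^*=\pi(g^V)$ is optimal from every $(s,z)$. Every admissible input satisfies*

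$$J_{s,z}(u)-V(s,z)\ge\mathbb E\int_s^T|u(t)-u^*(t,Z(t))|_R^2\,dt.\tag{8}$$

*Proof.* Solve the finite system $r^{V_n}=0$, $V_n(T,\cdot)=q_T$ on $\{|z|\le n\}$, with $V_n=0$ elsewhere. By (7), for as long as it exists, $V_n$ is the minimal expected cost incurred before leaving this set. Here the terminal cost is charged only if there is no exit. Therefore

$$0\le V_n\le V_{n+1}\le V\le J(0)<\infty,$$

and $V_n$ exists on $[0,T]$. The equation at a given state involves finitely many states. By dominated convergence, $V_\infty=\lim V_n\le V$ solves the HJB equation.

Let $W$ be any nonnegative solution. Apply (7) to the feedback $\pi(g^W)$ up to the exit times above. This bounds $\mathbb E\int|u|_R^2$ by $W(s,z)$, so there is no explosion. Fatou's lemma then gives $V\le J(\pi(g^W))\le W$. Taking $W=V_\infty$ proves that $V=V_\infty$ and that $u^*$ is optimal.

Finally, apply (7) and (4) to $V_n$ and an input of finite cost. Letting $n\to\infty$ with Fatou's lemma gives (8). ∎

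### 3.2 Unimolecular stochastic reaction networks

**Assumption 3.** Every reaction has order at most one, $b_k=0$ unless $\nu_k=0$, and $q(t,\cdot)$ and $q_T$ are convex quadratics.

For $N=1$, this is the setting of [1, Theorem 6] with continuous coefficients. Here $F^N=F=Az+Bu+f(t,0)$, where $A$ is Metzler and $B$ has nonnegative entries. Let $Q(t)$ and $Q_T$ be half the Hessians of $q(t,\cdot)$ and $q_T$.

Let $\hat V(s,z)=J_{s,z}(0)$, and let $\hat p(s,z;t,z')$ be the transition function of the uncontrolled network. The moment equations are closed, so $\hat V$ is quadratic in $z$ and $g^{\hat V}$ is affine. Define

$$\mathcal S=\{z\in E_N:\ g_j^{\hat V}(t,z)<0\text{ for some }j\text{ and some }t\}.$$

**Theorem 4.** *Let Assumption 3 hold. Suppose that $Q_T$ has positive entries and that, for all $t$, $Q(t)$ has nonnegative entries and $B(t)$ has no zero column. Then, for every $N$, the set $\mathcal S$ is finite, $u^*$ vanishes outside $\mathcal S$, and*

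$$V(s,z)=\hat V(s,z)+\int_s^T\sum_{z'\in\mathcal S}\hat p(s,z;t,z')\,H\big(g^V(t,z')\big)\,dt.\tag{9}$$

*On $\mathcal S$ together with the states reached from it by one birth reaction, (9) is a closed finite system with a unique continuous solution.*

*Proof.* Fix $\zeta\in\mathbb Z^d_{\ge0}$ and run $u^*$ from $(s,z+\zeta/N)$. Label molecules by ancestry, so that $Z=Z^1+Z^2+Z^3$. The part $Z^1$ descends from $z$ and the basal births, $Z^2$ from $\zeta/N$, and $Z^3$ from the controlled births.

The law of $(Z^1,Z^2)$ does not depend on the input. In the filtration of the labeled process, $Z^1+Z^3$ is an admissible trajectory from $z$ under the same input. Furthermore,

$$q(Z)-q(Z^1+Z^3)=q(Z^1+Z^2)-q(Z^1)+2(Z^2)^{\mathsf T}QZ^3,$$

and the last term is nonnegative. The same holds for $q_T$. Hence

$$V(s,z+\zeta/N)-V(s,z)\ge\hat V(s,z+\zeta/N)-\hat V(s,z).$$

Controlled reactions have $\zeta_k\ge0$, so $g^V\ge g^{\hat V}$. Outside $\mathcal S$ we therefore have $g^V\ge0$, and both $\pi(g^V)$ and $H(g^V)$ vanish. Equation (9) follows from (7) with $W=V$ and $u=0$. The stopping is removed using (2), $0\le V\le\hat V$ and $H\le0$.

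Let $\Phi$ be the transition matrix of $A$. It has nonnegative entries and a positive diagonal. The linear part of $g^{\hat V}$ is $2B^{\mathsf T}\hat Pz$, where

$$\hat P(s)=\Phi(T,s)^{\mathsf T}Q_T\Phi(T,s)+\int_s^T\Phi(t,s)^{\mathsf T}Q(t)\Phi(t,s)\,dt.$$

All entries of $B^{\mathsf T}\hat P$ are positive and continuous on $[0,T]$, so $\mathcal S$ is finite. The system (9) has a bounded kernel and a locally Lipschitz nonlinearity, so Gronwall's lemma gives uniqueness. ∎

This reduction is suited to low copy numbers, since its size grows with $N$ in general. The equations of the next section have a size independent of $N$.

## 4 Switched Riccati Control of Stochastic Reaction Networks

We now return to general networks, construct the feedback and estimate its optimality gap.

### 4.1 Preliminaries

For $\xi\in\mathbb R^d_{\ge0}$ and $u\in L^2_+$, let $z_u$ solve $\dot z=F(t,z,u)$, $z(0)=\xi$. It stays in the orthant. By Assumption 1, it is bounded in terms of $|\xi|$ and $\|u\|$. Let $J^0(\xi,u)$ be its cost, and define the costate by

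$$-\dot p_u=\nabla q+F_z^{\mathsf T}p_u,\qquad p_u(T)=\nabla q_T(z_u(T)).$$

The gradients of $J^0$ in $\xi$ and $u$ are $p_u(0)$ and $2Ru+G^{\mathsf T}p_u$.

**Definition 5.** The concentration $\xi$ is *regular* if there are $\bar u\in L^2_+$ and $c_0>0$ such that

$$J^0(\xi,u)\ge J^0(\xi,\bar u)+c_0\|u-\bar u\|^2\qquad\text{for all }u\in L^2_+.\tag{10}$$

Let $\bar z$ and $p$ be the state and costate of a minimizer $\bar u$, and put $\bar g=G(t,\bar z)^{\mathsf T}p$. First-order optimality gives $\bar u=\pi(\bar g)$. Thus $w=(\bar z,p)$ solves the locally Lipschitz system

$$\dot w=\Psi(t,w),\qquad\Psi(t,z,p)=\big(F,\ -\nabla q-F_z^{\mathsf T}p\big)\Big|_{u=\pi(G^{\mathsf T}p)}.\tag{11}$$

Along $(\bar z,\bar u,p)$, define

$$A=F_z,\quad B=G,\quad Q=\tfrac12\nabla_z^2(q+p^{\mathsf T}F),\quad S=\tfrac12\partial_z(G^{\mathsf T}p),\quad Q_T=\tfrac12\nabla^2q_T(\bar z(T)).$$

Let $I(t)$ be the support of $\bar u(t)$, and write $R^\dagger=R^\dagger_{I(t)}$. The switched Riccati equation, understood for almost every $t$, is

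$$\dot P+A^{\mathsf T}P+PA+Q-\tfrac14\Omega^{\mathsf T}R^\dagger\Omega=0,\qquad\Omega=2(B^{\mathsf T}P+S),\qquad P(T)=Q_T.\tag{12}$$

Its weights can be indefinite, so its solvability needs proof. The argument adapts the classical link between subgradients of the value function and the absence of conjugate points [12, 13].

**Lemma 6.** *Almost every $\xi\in\mathbb R^d_{\ge0}$ is regular. For every regular $\xi$, equation (12) has a Lipschitz symmetric solution on $[0,T]$.*

*Proof.* Let $V^0=\inf_uJ^0(\cdot,u)$. For bounded $\xi$, the infimum may be restricted to a bounded subset of $L^2_+$. On such a set, the Hessians of $J^0(\cdot,u)$ are uniformly bounded, so $V^0$ is locally semiconcave. Since $F$ is affine in $u$, the functional $J^0$ is weakly sequentially lower semicontinuous in $(\xi,u)$, and minimizers exist.

By Alexandrov's theorem, a semiconcave function has a second-order expansion almost everywhere [13]. For almost every $\xi$, there are therefore $p_0$, $C_1>0$ and a closed ball $\mathcal B$ around $\xi$ in the open orthant such that

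$$V^0(\xi')\ge V^0(\xi)+p_0^{\mathsf T}(\xi'-\xi)-C_1|\xi'-\xi|^2\qquad(\xi'\in\mathcal B).$$

Let $\bar u$ be a minimizer at such a $\xi$. Since $J^0(\cdot,\bar u)$ touches $V^0$ from above at $\xi$, we have $p(0)=p_0$.

Take $u_1\in L^2_+$ and put $\varepsilon=J^0(\xi,u_1)-V^0(\xi)$. Let $(\xi',u')\in\mathcal B\times L^2_+$ minimize

$$J^0(\xi',u')-V^0(\xi)-p_0^{\mathsf T}(\xi'-\xi)+(C_1+1)|\xi'-\xi|^2+\|u'-u_1\|^2.$$

Comparison with $(\xi,u_1)$ gives $|\xi'-\xi|^2+\|u'-u_1\|^2\le\varepsilon$. If $\varepsilon$ is below a fixed threshold, then $\xi'$ is interior. The corresponding state and costate then satisfy

$$p'(0)=p_0-2(C_1+1)(\xi'-\xi),\qquad u'=\pi\big(G(t,z')^{\mathsf T}p'+2(u'-u_1)\big).$$

The pair $(z',p')$ is uniformly bounded. It starts within $C\sqrt\varepsilon$ of $(\xi,p_0)$ and solves (11) up to an $L^1$ error $C\sqrt\varepsilon$. By Gronwall's lemma, it stays within $C\sqrt\varepsilon$ of $(\bar z,p)$. Hence $\|u'-\bar u\|\le C\sqrt\varepsilon$ and $\|u_1-\bar u\|^2\le C\varepsilon$. Above the threshold, the same bound follows from $\|u_1\|^2\le CJ^0(\xi,u_1)$. This proves (10).

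Now let $\xi$ be regular. Let $\mathcal V$ be the space of $v\in L^2$ with $v(t)$ supported in $I(t)$. The bounded $v$ such that, for some $n$, each $v_j$ vanishes on $\{\bar u_j<1/n\}$ are dense in $\mathcal V$. For these, $\bar u+\varepsilon v$ is admissible when $|\varepsilon|$ is small. Expanding (10) to second order and using density gives

$$\int_0^T\big(y^{\mathsf T}Qy+2v^{\mathsf T}Sy+|v|_R^2\big)dt+y(T)^{\mathsf T}Q_Ty(T)\ge c_0\|v\|^2\qquad(v\in\mathcal V),$$

where $\dot y=Ay+Bv$ and $y(0)=0$.

Consider the same functional on $[s,T]$ with $y(s)=y_0$. Extending $v$ by zero and using this coercivity shows that its minimum over $\mathcal V$ lies in $[-C|y_0|^2,C|y_0|^2]$, uniformly in $s$. If $P$ exists on $[s,T]$, the functional equals

$$y_0^{\mathsf T}P(s)y_0+\int_s^T\big|v+\tfrac12R^\dagger\Omega y\big|_R^2\,dt.$$

Its minimum is then $y_0^{\mathsf T}P(s)y_0$. So $P$ stays bounded and exists on $[0,T]$. ∎

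**Definition 7.** Let $\xi$ be regular, and let $\omega:[0,T]\to\mathbb R^m$ be bounded and measurable, for instance $\omega=0$. With $y=z-\bar z(t)$, the *Riccati feedback* is

$$\kappa(t,z)=\pi\big(\bar g(t)+\Omega(t)y+\omega(t)/N\big)\ \text{ if }|y|\le1,\qquad\kappa(t,z)=\bar u(t)\ \text{ otherwise.}$$

The *switching margin* is

$$\delta(t)=\min\Big\{1,\ \min_j\frac{\ell_{I(t),j}\,\bar g(t)}{|\ell_{I(t),j}\,\Omega(t)|}\Big\},$$

where indices with a zero denominator are omitted.

By (5),

$$\pi(\bar g+\Omega y)=\bar u-\tfrac12R^\dagger\Omega y\qquad\text{whenever }|y|\le\delta(t).\tag{13}$$

### 4.2 General stochastic reaction networks

Fix initial states $z_N\in E_N$ with $|z_N-\xi|=O(N^{-1/2})$, and write

$$\operatorname{gap}_N(u)=J_{0,z_N}(u)-V(0,z_N).$$

Constants may depend on the data, on $\xi$ and $\omega$, and on the constant in this initial bound.

**Theorem 8.** *Let Assumption 1 hold.*

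*(a) For every regular $\xi$ and every $N$,*

$$0\le\operatorname{gap}_N(\kappa)\le\frac C{N^2}+\frac CN\Big(\int_0^T\frac{dt}{1+N\delta(t)^2}\Big)^2.\tag{14}$$

*In particular, $\operatorname{gap}_N(\kappa)\le CN^{-1-\alpha}$ if, for some $\alpha\in[0,1]$,*

$$\operatorname{Leb}\{t:\delta(t)\le\varepsilon\}\le C\varepsilon^\alpha\qquad\text{for all }\varepsilon>0.\tag{15}$$

*(b) Suppose that $a_k$, $b_k$, $R$ and the coefficients of $q$ are real analytic on a neighborhood of $[0,T]$, for instance constant. Then almost every $\xi\in\mathbb R^d_{\ge0}$ is regular and satisfies (15) with $\alpha=1$. For these $\xi$,*

$$\operatorname{gap}_N(\kappa)\le CN^{-2}.$$

The proof needs high moments of the unknown optimal process. We obtain them without estimating the feedback $u^*$ pointwise.

**Lemma 9.** *Let $\xi$ be regular. Let $Z$ start at $z_N$ and be driven by $u^*$ or by $\kappa$, and put $Y=Z-\bar z$. For every $n$,*

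$$\big\|\min\big(1,\sup_t|Y(t)|\big)\big\|_n\le C_nN^{-1/2}.$$

*Proof.* We have $|\kappa-\bar u|\le C(\min(1,|y|)+1/N)$. Under $\kappa$, until $|M|$ reaches $1$, Gronwall's lemma gives $\sup|Y|\le C(N^{-1/2}+\sup|M|)$. The claim for $\kappa$ follows from (3). We turn to $u^*$.

*Step 1: a deterministic expansion.* Let $u\in L^2_+$ and $z(t)=\xi+\int_0^tF(s,z,u)\,ds+e(t)$, with $\|u\|$ and $\sup|z|$ bounded by a fixed constant. Let $\mathcal C(z,u)$ be the cost of this path, and put

$$\Lambda(e)=p(T)^{\mathsf T}e(T)-\int_0^T\dot p^{\mathsf T}e\,dt.$$

We claim that

$$|\mathcal C(z,u)-J^0(\xi,u)-\Lambda(e)|\le C\sup|e|\,\big(\sup|e|+\|u-\bar u\|\big).\tag{16}$$

Indeed, $\tilde z=z-z_u$ satisfies $\sup|\tilde z|\le C\sup|e|$, and

$$\frac d{dt}\,p_u^{\mathsf T}(\tilde z-e)=-\nabla q(t,z_u)^{\mathsf T}\tilde z-\dot p_u^{\mathsf T}e+O\big((1+|u|)|\tilde z|^2\big).$$

Integrating and expanding the cost proves (16) with $p_u$ in place of $p$. The replacement is justified by $|p_u(T)-p(T)|+\int|\dot p_u-\dot p|\le C\|u-\bar u\|$.

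*Step 2: a bound from any starting point.* Choose $r_0>0$ with $R\succeq r_0\mathrm{Id}$, and choose $L$ such that

$$r_0L/4\ge r_0\|\bar u\|^2+J^0(\xi,\bar u)+1.$$

Start the network at $(s,z)$, with $z$ in a fixed bounded set and with an admissible input $u$. Put $y=z-\bar z(s)$. Let $\theta_s$ be the first time, capped at $T$, at which $\int_s^t|u-\bar u|^2\ge L$ or $|M(t)-M(s)|\ge2$. The state is bounded up to $\theta_s$.

Let $\mathcal C_s$ be the realized cost on $[s,T]$, and $\bar{\mathcal C}_s$ the cost of $(\bar z,\bar u)$ on that interval. Put

$$M_*=\sup_{s\le t\le\theta_s}|M(t)-M(s)|,\qquad\mathcal L=\bar{\mathcal C}_s+p(s)^{\mathsf T}y+\int_s^{\theta_s}p^{\mathsf T}dM.$$

With $c=\min(c_0/2,r_0/4)$, we claim that, path by path,

$$\mathcal C_s\ge\mathcal L+c\int_s^{\theta_s}|u-\bar u|^2dt-C\big(|y|^2+M_*^2+1/N\big).\tag{17}$$

Integration by parts gives $|\mathcal L-\bar{\mathcal C}_s|\le C(|y|+M_*)\le1+C(|y|^2+M_*^2)$. There are three cases.

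- If $\theta_s=T$, extend $(Z,u)$ by $(\bar z,\bar u)$ on $[0,s)$. Then $e=0$ before $s$, and $e=y+M-M(s)+O(1/N)$ afterwards. Thus $\Lambda(e)=\mathcal L-\bar{\mathcal C}_s+O(1/N)$. Now (16), (10) and Young's inequality give (17).
- If $\int_s^{\theta_s}|u-\bar u|^2=L$, then $\mathcal C_s\ge r_0(L/2-\|\bar u\|^2)\ge\bar{\mathcal C}_s+1+cL$, which gives (17).
- If $M_*\ge2$, the right side of (17) is negative once $C$ is large enough.

For $u=\bar u$, (16) also gives $\mathcal C_s\le\mathcal L+C(|y|^2+M_*^2+1/N)$ on $\{\theta_s=T\}$. By (3), the complementary event has probability $O(N^{-2})$. By (2) and the Cauchy–Schwarz inequality, it contributes $O(1/N)$. Therefore

$$V(s,z)\le J_{s,z}(\bar u)\le\bar{\mathcal C}_s+p(s)^{\mathsf T}y+C(|y|^2+1/N).$$

Take expectations in (17) with $u=u^*$ and compare. This gives, uniformly in $s$,

$$\mathbb E_{s,z}\int_s^{\theta_s}|u^*-\bar u|^2dt\le C(|y|^2+1/N).\tag{18}$$

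*Step 3: higher moments.* Run $u^*$ from $(0,z_N)$. Let $\theta$ be the first time, capped at $T$, at which $\int_0^t|u^*-\bar u|^2\ge L$ or $|M|\ge1$. Define the bounded processes

$$U(t)=\int_0^{t\wedge\theta}|u^*-\bar u|^2ds,\qquad\Xi(t)=\frac1N+\sup_{s\le t\wedge\theta}|Y(s)|^2.$$

On $\{s<\theta\}$, the state $Z(s)$ lies in a fixed bounded set and $\theta\le\theta_s$. The Markov property and (18) give $\mathbb E[U(T)-U(s)\mid\mathcal F_s]\le C\,\Xi(s)$.

We use the argument of the Garsia–Neveu lemma [14]. For an integer $n\ge2$,

$$\mathbb E\,U(t)^n=n\,\mathbb E\int_0^t\big(U(t)-U(s)\big)\,d\big(U(s)^{n-1}\big)\le Cn\,\mathbb E\big[\Xi(t)U(t)^{n-1}\big].$$

Hölder's inequality yields $\|U(t)\|_n\le Cn\|\Xi(t)\|_n$.

Next apply Gronwall's lemma to $Y$, and split $\int|u^*-\bar u|$ at time $(t-\varepsilon)_+$. By the Cauchy–Schwarz inequality,

$$\Xi(t)\le C\Big(\frac1N+\sup_{s\le\theta}|M(s)|^2+U\big((t-\varepsilon)_+\big)+\varepsilon U(t)\Big),$$

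with $C$ independent of $\varepsilon$. Choose $\varepsilon$ small, depending only on $n$, to absorb the last term. With (3), we obtain

$$\|U(t)\|_n\le C_n\big(1/N+\|U((t-\varepsilon)_+)\|_n\big).$$

Finitely many iterations give $\|U(T)\|_n+\|\Xi(T)\|_n\le C_n/N$. By Markov's inequality and (3), $\mathbb P(\theta<T)$ is smaller than every power of $1/N$. The lemma follows. ∎

*Proof of Theorem 8(a).* We use $W=p^{\mathsf T}y+y^{\mathsf T}Py$ in (7). Its residual $r^W$ need not be $O(N^{-2})$. We show instead that its contributions to the two costs nearly cancel. By (2), it suffices to consider large $N$.

*Step 1: the gradient of the residual.* The formulas for $g^W$ and $r^W$ make sense for real $z$. We have $N\Delta_kW=\zeta_k^{\mathsf T}\nabla W+\zeta_k^{\mathsf T}P\zeta_k/N$, and $\chi_k^N-z^{\nu_k}$ is $O(1/N)$ in $C^1$ on bounded sets. Hence, for $|y|\le1$,

$$g^W=\bar g+\Omega y+O(|y|^2+1/N).\tag{19}$$

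Write $u=\pi(g^W)=\bar u+v$, so that $v=O(|y|+1/N)$. Using $\nabla H=\pi$, then the state and costate equations, and then (12) and (19), we obtain

$$\begin{aligned}\nabla r^W&=\nabla W_t+\nabla q+F_z(t,z,u)^{\mathsf T}\nabla W+2PF(t,z,u)+O(1/N)\\&=2(\dot P+A^{\mathsf T}P+PA+Q)y+\Omega^{\mathsf T}v+O(|y|^2+1/N)\\&=\Omega^{\mathsf T}\big[\pi(\bar g+\Omega y)-\bar u+\tfrac12R^\dagger\Omega y\big]+O(|y|^2+1/N).\end{aligned}$$

The bracket is $O(|y|)$, and by (13) it vanishes for $|y|\le\delta(t)$. Thus $|\nabla r^W|\le C\varphi(t,|y|)$, where

$$\varphi(t,x)=1/N+x^2+x\,\mathbf 1_{\{x>\delta(t)\}}.$$

This function increases with $x\ge0$. Therefore, for $|y|,|y'|\le1$,

$$|r^W(t,z)-r^W(t,z')|\le C|z-z'|\big(\varphi(t,|y|)+\varphi(t,|y'|)\big).\tag{20}$$

The terminal residual $r_T=q_T-W(T,\cdot)$ satisfies the same bound with $x^2$ in place of $\varphi(t,x)$.

*Step 2: a coupling.* Let $Z^*$ and $Z^\kappa$ be the two controlled processes. Couple them so that each reaction fires in both at the smaller of its two rates, and in one alone at the excess rate. Let $\tau$ be the first time, capped at $T$, at which $|Y^*|\ge1$ or $|Y^\kappa|\ge1$. Let $\mathcal E$ be the event that such an exit occurs. Lemma 9 gives $\mathbb P(\mathcal E)=O(N^{-4})$. Put

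$$D(t)=(Z^*-Z^\kappa)(t\wedge\tau),\qquad v^*=u^*(t,Z^*)-\kappa(t,Z^*),\qquad\rho=\mathbb E\int_0^\tau|v^*|^2dt<\infty.$$

Before $\tau$, the two rates of each reaction differ by at most $CN(|D|+|v^*|)$. The drift of $|D|^2$ is therefore at most

$$C(|D|+1/N)(|D|+|v^*|)\le C\big(|D|^2+|v^*|^2+N^{-2}\big).$$

Gronwall's lemma gives

$$\sup_t\mathbb E|D(t)|^2\le C(\rho+N^{-2}).\tag{21}$$

*Step 3: comparison of the costs.* Apply (7) to both processes up to $\tau$. On $\mathcal E$, the values $W(\tau,Z(\tau))$ are bounded and the remaining optimal cost is nonnegative. By (2), the remaining cost of $\kappa$ on $\mathcal E$ has expectation at most $C\,\mathbb P(\mathcal E)^{1/2}=O(N^{-2})$.

By (19), $\kappa$ is the image under $\pi$ of a vector within $C(|y|^2+1/N)$ of $g^W$. By Lemma 9, the square of this error has expectation $O(N^{-2})$ before $\tau$. Subtracting the two identities and using both parts of (4) gives

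$$\begin{aligned}\operatorname{gap}_N(\kappa)\le{}&\mathbb E\int_0^\tau\big(r^W(t,Z^\kappa)-r^W(t,Z^*)\big)dt\\&+\mathbb E\big[\big(r_T(Z^\kappa(T))-r_T(Z^*(T))\big)\mathbf 1_{\mathcal E^c}\big]-c\rho+CN^{-2}.\end{aligned}$$

For either process, the second and sixth moments in Lemma 9 give

$$\big\||Y(t)|\,\mathbf 1_{\{\delta(t)<|Y(t)|\le1\}}\big\|_2\le\frac{CN^{-1/2}}{1+N\delta(t)^2}.$$

Put $\eta=1/N+N^{-1/2}\int_0^T(1+N\delta^2)^{-1}dt$. By (20), (21) and the Cauchy–Schwarz inequality,

$$\operatorname{gap}_N(\kappa)\le C\eta\,(\rho+N^{-2})^{1/2}-c\rho+CN^{-2}\le C\eta^2.$$

This proves (14). Under (15),

$$\int_0^T\frac{dt}{1+N\delta^2}=\int_0^\infty\operatorname{Leb}\{\delta\le\varepsilon\}\,\frac{2N\varepsilon\,d\varepsilon}{(1+N\varepsilon^2)^2}\le CN^{-\alpha/2}.\qquad∎$$

*Proof of Theorem 8(b).* Let $\Psi_I$ be the analytic vector field obtained from (11) by replacing $\pi$ with $-\frac12R_I^\dagger$. Put $\sigma_{I,j}(t,z,p)=\ell_{I,j}G(t,z)^{\mathsf T}p$. Let $\mathcal X$ be the open set of $x\in\mathbb R^d$ for which the solution of (11) with $w(T)=(x,\nabla q_T(x))$ exists on $[0,T]$.

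*Step 1: each such solution has finitely many arcs.* This is a non-Zeno property of the kind proved for conewise linear systems in [15]. Fix a time $s$ and one side of it within $[0,T]$. Let $w_I$ solve $\dot w_I=\Psi_I(t,w_I)$ with $w_I(s)=w(s)$. By analyticity, on that side of $s$ the function $\max_j(\sigma_{I,j}(t,w_I(t)))_-$ either vanishes near $s$ or is comparable to $|t-s|^k$ for some integer $k\ge0$.

In the first case, $w=w_I$ there, by (5) and uniqueness. In the second case, (6) and Gronwall's lemma give $w-w_I=O(|t-s|^{k+1})$. Then $\min_j\sigma_{I,j}(t,w(t))<0$ for all $t\ne s$ near $s$ on that side. This cannot hold for every $I$, because the support of the input always satisfies (5). So $w$ and its input are analytic on each side of each time, up to and including that time.

By compactness, there is a partition $T=t_0>t_1>\dots>t_n=0$ with the following properties. On $(t_i,t_{i-1})$, the input has a constant support $I_i$. On that open interval, each $\sigma_{I_i,j}(t,w(t))$ is either identically zero or strictly positive. Choose such a partition with $n$ minimal.

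For each $1\le i<n$, some $\sigma_{I_i,j}$ has a zero of finite order at $t_i$ along arc $i$. Otherwise the solution of $\Psi_{I_i}$ would satisfy (5) beyond $t_i$, with the same support and the same signs, and $t_i$ could be removed.

*Step 2: analytic families.* Define the *type* of $x\in\mathcal X$ as the list of the sets $I_i$, together with the vanishing orders of all $\sigma_{I_i,j}$ at both ends of arc $i$. The orders lie in $\{0,1,\dots,\infty\}$, so there are countably many types.

Fix a type. Starting from $(x,\nabla q_T(x))$, concatenate the flows of $\Psi_{I_1},\dots,\Psi_{I_n}$ with free switching times $t_1,\dots,t_{n-1}$. Arc $i$, denoted $w_i$, is analytic in $(t,x,t_1,\dots,t_{i-1})$. For each $i<n$, choose $j$ with finite order $k\ge1$ at $t_i$, and impose

$$\frac{d^{k-1}}{dt^{k-1}}\sigma_{I_i,j}(t,w_i(t))\Big|_{t=t_i}=0.$$

At each true solution of this type, these equations hold. Their Jacobian in the switching times is triangular with nonzero diagonal. By the implicit function theorem and the Lindelöf property, the true tuples $(x,t_1,\dots,t_{n-1})$ lie in countably many graphs of analytic maps $x\mapsto(t_i(x))_i$, each defined on a ball.

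For one such graph, let $E$ be the set of $x$ for which it gives the true solution, with the given type. Discard all the sets $E$ that are null. Their union $\mathcal N$, over all types and graphs, is null.

For a remaining $E$, an analytic function on the ball that vanishes on $E$ vanishes identically. Apply this to the time derivatives of $\varsigma(t,x)=\sigma_{I_i,j}(t,w_i(t;x))$ at the two ends of the arc. It follows that either $\varsigma\equiv0$, or

$$\varsigma(t,x)=(t-t_i(x))^k\,(t_{i-1}(x)-t)^{k'}\,\tilde\varsigma(t,x).$$

Here $\tilde\varsigma$ is analytic, and it is positive on the closed arc when $x\in E$. In both cases, for each $x\in E$ and all $t$ in the open arc,

$$|\partial_x\varsigma(t,x)|\le\frac{C\,\varsigma(t,x)}{\operatorname{dist}(t,\{t_0,\dots,t_n\})}.\tag{22}$$

*Step 3: identification of the derivative.* The map from $x\in\mathcal X$ to the initial concentration is locally Lipschitz, so it maps $\mathcal N$ to a null set. By Lemma 6, almost every $\xi$ is therefore regular and has $x=\bar z(T)$ in a remaining set $E$.

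At this $x$, the fields $\Psi_{I_i}$ and $\Psi_{I_{i+1}}$ agree at the junction, since both equal $\Psi$ there. The derivatives of the switching times therefore cancel, and $\partial_xw$ is continuous across the junctions. Its columns $(y,\tilde p)$ solve

$$\dot y=Ay+Bv,\qquad-\dot{\tilde p}=2Qy+2S^{\mathsf T}v+A^{\mathsf T}\tilde p,\qquad v=-\tfrac12R^\dagger(2Sy+B^{\mathsf T}\tilde p),$$

with $\tilde p(T)=2Q_Ty(T)$. By (12) and uniqueness, $\tilde p=2Py$ and $\dot y=(A-\frac12BR^\dagger\Omega)y$.

Let $\Phi$ be the transition matrix of this last equation. Then $\partial_x\varsigma=\ell_{I_i,j}\,\Omega(t)\Phi(t,T)$, while $\varsigma=\ell_{I_i,j}\,\bar g$. Since $\Phi(t,T)$ has a bounded inverse, (22) gives

$$\delta(t)\ge c\operatorname{dist}(t,\{t_0,\dots,t_n\}).$$

This is (15) with $\alpha=1$, and part (a) completes the proof. ∎

### 4.3 Unimolecular stochastic reaction networks

Under Assumption 3, $J^0(\xi,\cdot)$ is strongly convex. Hence every $\xi$ is regular, and Theorem 8(a) always applies. Moreover $S=0$, and the nonstandard terms found in [1] provide a distinguished choice of $\omega$. Put

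$$\Gamma=\sum_k(\zeta_k^{\mathsf T}P\zeta_k)\,b_k,\qquad\gamma=\sum_k(\zeta_k^{\mathsf T}P\zeta_k)\,a_k\nu_k,$$

and solve the linear equation

$$\dot\beta+A^{\mathsf T}\beta+\gamma-PBR^\dagger\omega=0,\qquad\omega=B^{\mathsf T}\beta+\Gamma,\qquad\beta(T)=0.\tag{23}$$

In this subsection, let

$$W=w_0(t)+(p+\beta/N)^{\mathsf T}y+y^{\mathsf T}Py.$$

Then $g^W=\bar g+\Omega y+\omega/N$ exactly. Consider the equation

$$W_t+N\sum_ka_k\chi_k^N\Delta_kW+q-\tfrac14(g^W)^{\mathsf T}R^\dagger g^W=0,\qquad W(T,\cdot)=q_T.\tag{24}$$

Its quadratic terms in $y$ cancel by (12). Its linear terms cancel by (11) and (23). We choose $w_0$, which depends on $N$, to cancel the constant terms. So (24) holds.

If $R^\dagger\equiv R^{-1}$, then (24) is the unconstrained HJB equation solved in [1, Theorem 6], written in concentrations. In that case $-R^{-1}g^W/2$ is the feedback of that theorem.

**Theorem 10.** *Let Assumption 3 hold, and take $\omega$ from (23). Suppose that strict complementarity holds, that is, $\bar u_j+(2R\bar u+\bar g)_j>0$ for all $j$ and all $t\in[0,T]$. Then, for every $n$,*

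$$\operatorname{gap}_N(\kappa)+|V(0,z_N)-W(0,z_N)|\le C_nN^{-n}.$$

*Proof.* The vectors $\bar u$ and $2R\bar u+\bar g$ are continuous, nonnegative and complementary. By the hypothesis, $I(t)$ is constant and all $\ell_{I,j}\bar g$ are bounded away from zero. Hence there is $\varepsilon\in(0,1)$ such that $g^W$ satisfies (5) for $|y|\le\varepsilon$ and large $N$. In this region, $r^W=0$ by (24), and $\kappa=\pi(g^W)$.

By Lemma 9, each of the two processes leaves the region with probability smaller than every power of $1/N$. Apply (7) up to the exit time, and use (2) for the remaining cost of $\kappa$. This gives

$$W(0,z_N)-C_nN^{-n}\le V(0,z_N)\le J_{0,z_N}(\kappa)\le W(0,z_N)+C_nN^{-n}.\qquad∎$$

In particular, the formula of [1] for the optimal cost is correct beyond all orders when $\bar u>0$ on $[0,T]$. A similar effect of nondegeneracy is known for restless bandits [16].

**Remark 11.** Removing the vanishing inputs from the Riccati equation matters. Let two species be born at rates $Nu_1$ and $Nu_2$. Take $T=1$, $\xi=0$, $R=\mathrm{Id}$, $q=0$ and $q_T=(1-z_1+z_2)^2$. Then $\bar u=(\frac12,0)$ and $2\bar u+\bar g=(0,1)$. Theorem 10 applies, and the optimal cost tends to $\frac12$.

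With $e=1-z_1+z_2$, the feedback of [1] is $(1,-1)\,e/(3-2t)+O(1/N)$. After clipping, the law of large numbers gives $\dot e=-e/(3-2t)$, so $e^2=(3-2t)/3$. The cost of the clipped feedback therefore tends to $\frac13+\frac16\ln3>\frac12$.

We finally show that the exponents in Theorem 8(a) cannot be improved. Fix $\alpha\in(0,1]$, and consider one species with a single birth reaction of rate $N(1+u)$. Take $T=R=1$, $z_N=\xi=0$, and

$$\bar u(t)=(1-t)^{1/\alpha},\quad\bar z(t)=\int_0^t(1+\bar u),\quad q=\big(z-\bar z(t)+\dot{\bar u}(t)\big)^2,\quad q_T=(z-\bar z(1))^2.$$

The costate of $\bar u$ is $p=-2\bar u$. By convexity, $\bar u$ is the deterministic optimum. We find $P\equiv1$ and $\delta(t)=\bar u(t)$, so (15) holds with exponent $\alpha$.

**Theorem 12.** *In this example, let $u_N$ be any admissible feedbacks such that, for each $t$, $u_N(t,\cdot)$ is the positive part of an affine function on $\{|z-\bar z(t)|\le1\}$. The coefficients may depend on $t$ and $N$. Then*

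$$\liminf_{N\to\infty}N^{1+\alpha}\operatorname{gap}_N(u_N)>0.$$

*Proof.* Equation (23) gives $\omega(t)=\exp(t-1)$, and we use this $\omega$ in $\kappa$. Put

$$\hat u=-g^W/2=\bar u-y-\omega/(2N),\qquad\varepsilon_N=N^{-(1+\alpha)/2}.$$

An input of finite cost has $\mathbb E\sup_t Z^2<\infty$. So (7) and (24) give

$$J_{s,z}(u)=W(s,z)+\mathbb E\int_s^1(u-\hat u)^2dt.\tag{25}$$

*Step 1: fluctuations.* Start at time $s<1$ from states with $\sqrt N\,y\to x$. Suppose that the inputs satisfy $\mathbb E\int(u-\hat u)^2=o(1/N)$. We have

$$dY=\big(-Y+u-\hat u+O(1/N)\big)dt+dM.$$

Gronwall's lemma gives $\mathbb E\int|u-\bar u|\to0$. So the predictable quadratic variation $\int(1+u)$ of $\sqrt NM$ converges in probability to $\int(1+\bar u)$, while its jumps have size $N^{-1/2}$. By the martingale central limit theorem [17, Theorem 7.1.4], $\sqrt NM$ converges in law to the continuous Gaussian martingale with this variance. Hence $\sqrt NY$ converges in law, as a process, to the solution of

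$$d\mathcal G=-\mathcal G\,dt+\sqrt{1+\bar u}\,d\mathsf B,\qquad\mathcal G(s)=x,$$

where $\mathsf B$ is a Brownian motion.

*Step 2: the cost of the constraint.* Let $\mathcal D=V-W$. For $|y|\le1$, we have $(\kappa-\hat u)^2=\hat u_-^2$. By Lemma 9 on $[s,1]$ and (2), paths that leave this region contribute less than every power of $1/N$. The substitution $t=1-N^{-\alpha/2}\vartheta$ gives

$$N^{1+\alpha/2}\int_s^1\hat u_-^2\,dt=\int_0^{(1-s)N^{\alpha/2}}\Big(\sqrt N\,Y(t)-\vartheta^{1/\alpha}+O(N^{-1/2})\Big)_+^2d\vartheta.$$

The right side is at most $C(1+\sqrt N\sup|Y|)^{2+\alpha}$. Under $\kappa$, this bound is uniformly integrable by Lemma 9 and (2). In particular, Step 1 applies to $\kappa$. The integral therefore converges in law to $c_\alpha\mathcal G(1)_+^{2+\alpha}$, where $c_\alpha=\int_0^1(1-\vartheta^{1/\alpha})^2d\vartheta$.

Theorem 8(a) on $[s,1]$ gives $J_{s,z}(\kappa)-V(s,z)=O(N^{-1-\alpha})$. With (25), we conclude that

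$$N^{1+\alpha/2}\,\mathcal D(s,z)\longrightarrow\psi(s,x):=c_\alpha\,\mathbb E_{s,x}\big[\mathcal G(1)_+^{2+\alpha}\big]\qquad\text{when }\sqrt N\,y\to x.\tag{26}$$

For $s<1$, the derivative $\psi_x(s,\cdot)$ is a rescaled Gaussian convolution of $x_+^{1+\alpha}$. It is therefore smooth and strictly convex.

*Step 3: convexity of $\mathcal D$.* Write $\Delta$ for the forward difference with step $1/N$, and put $e=N\Delta\mathcal D/2$. Subtracting (24) from the HJB equation gives

$$u^*=(\hat u-e)_+,\qquad-\mathcal D_t=2e+\Theta(\hat u,e),\qquad\Theta(a,e)=a^2-(a-e)_+^2.$$

The function $\Theta$ is convex in $a$ and nondecreasing in $e$.

Fix $N$. Above some level of $z$, both state costs increase with $z$. Any controlled path dominates an uncontrolled one by thinning, so the zero input is optimal there. In that range, $V$ is quadratic with leading coefficient $2-t$, whereas $W$ has leading coefficient $1$. Thus $\Delta e\ge0$ for all large $z$.

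We proceed by downward induction on $z$. Suppose that $\Delta e(\cdot,z+1/N)\ge0$, and put $\phi(t)=\Delta e(t,z)$. Since $\hat u$ is affine in $z$, the two properties of $\Theta$ give

$$-\dot\phi=\frac N2\Delta^2\big[2e+\Theta(\hat u,e)\big]\ge\frac N2\big[-2\phi+\Theta(\hat u,e)-\Theta(\hat u,e+\phi)\big].$$

The right side is bounded below by $-|\phi|$ times a constant depending on $N$ and $z$. As $\phi(1)=0$, it follows that $\phi\ge0$. Hence $\mathcal D(t,\cdot)$ is convex.

If convex functions converge to a $C^1$ function, their slopes converge locally uniformly. Applying this to the linear interpolations in (26) gives, for each $t\in(0,1)$,

$$e(t,z)/\varepsilon_N=\tfrac12\psi_x(t,x)+o(1),\qquad x=\sqrt N\,y,\tag{27}$$

uniformly for $|x|\le3$.

*Step 4: the lower bound.* Suppose that $\operatorname{gap}_N(u_N)=o(\varepsilon_N^2)$ along a subsequence. By (25) and (26), Step 1 applies to $u_N$. So $\sqrt NY(t)$ has a nondegenerate Gaussian limit for each $t\in(0,1)$.

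Fix such a $t$, and consider the states with $|x|\le3$. For large $N$, we have $u^*=\hat u-e\ge\bar u(t)/2$ there. Where $u_N=0$, this gives $|u_N-u^*|\ge\varepsilon_N$. Where $u_N>0$, (27) gives

$$(u_N-u^*)/\varepsilon_N=l_N(x)+\tfrac12\psi_x(t,x)+o(1)$$

for an affine function $l_N$.

Consider the intervals $[-3,-2]$, $[-\frac12,\frac12]$ and $[2,3]$. By strict convexity and compactness, the second divided differences of $\psi_x(t,\cdot)$, taken at one point of each interval, are bounded below by a positive constant. Hence $|l_N+\frac12\psi_x|\ge c(t)>0$ throughout at least one of the intervals, with $c(t)$ independent of $l_N$. Each interval has positive limiting probability. Along the subsequence, we obtain

$$\liminf_N\varepsilon_N^{-2}\,\mathbb E\,|u_N(t,Z(t))-u^*(t,Z(t))|^2>0\qquad\text{for every }t\in(0,1).$$

Fatou's lemma and (8) now contradict $\operatorname{gap}_N(u_N)=o(\varepsilon_N^2)$. ∎

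## 5 Concluding statements

The Riccati approach of [1] extends to nonnegative inputs and to the mass-action networks of Assumption 1. For analytic coefficients and almost every initial concentration, the resulting feedback is optimal up to $O(N^{-2})$. Exact optimality of a projected affine feedback is impossible in general, already for one birth reaction with a quadratic cost.

The feedback requires a global minimizer of the deterministic problem, and we do not prove that the constants are uniform in $\xi$ or $T$. Theorem 12 proves sharpness at one initial state for each $\alpha$, and does not assert it on a set of positive measure. The long-run average problem raised in [1], and the constrained sampled-data and $H_\infty$ problems, are not treated here.

## References

1. C. Briat and M. Khammash. Optimal and $H_\infty$ control of stochastic reaction networks. arXiv:2111.14754.
2. S. A. Horiguchi and T. J. Kobayashi. Optimal control of stochastic reaction networks with entropic control cost and emergence of mode-switching strategies. arXiv:2409.17488.
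3. W. Zhang, C. Hartmann and M. von Kleist. Optimal control of Markov jump processes: asymptotic analysis, algorithms and applications to the modelling of chemical reaction systems. *Commun. Math. Sci.* 16 (2018), 293–331.
4. A. Cecchin. Finite state $N$-agent and mean field control problems. arXiv:2010.11569.
5. P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373.
6. W. P. M. H. Heemels, S. J. L. van Eijndhoven and A. A. Stoorvogel. Linear quadratic regulator problem with positive controls. *Int. J. Control* 70 (1998).
7. W. H. Fleming. Stochastic control for small noise intensities. *SIAM J. Control* 9 (1971).
8. M. N. G. Mohamed, S. Chakravorty, R. Goyal and R. Wang. On the feedback law in stochastic optimal nonlinear control. arXiv:2004.01041.
9. F. Messerer, K. Baumgärtner, S. Lucia and M. Diehl. Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. *IEEE Control Syst. Lett.* 8 (2024).
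10. A. E. Bryson and Y.-C. Ho. *Applied Optimal Control*. Hemisphere, 1975.
11. A. Piunovskiy and Y. Zhang. *Continuous-Time Markov Decision Processes*. Springer, 2020.
12. N. Caroff and H. Frankowska. Conjugate points and shocks in nonlinear optimal control. *Trans. Amer. Math. Soc.* 348 (1996).
13. P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
14. C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.
15. M. K. Camlibel, J.-S. Pang and J. Shen. Conewise linear systems: non-Zenoness and observability. *SIAM J. Control Optim.* 45 (2006).
16. N. Gast, B. Gaujal and C. Yan. Linear program-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Math. Oper. Res.* 49 (2024).
17. S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
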